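# Local Versus Global Efficiency in Partially Optimal Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study networks of independently operated domains, in which selfish users choose where to enter and leave each domain and providers choose the paths inside. We ask how efficient providers can make their own domains without making the whole network inefficient. We consider all routing policies that depend only on a domain's own links and traffic matrix. Each such policy has a worst-case cost ratio to the optimum inside a domain (its local ratio) and a worst-case equilibrium cost ratio in the whole network (its global ratio). For latency functions $ax^d+b$, we determine the trade-off between the two exactly, for every degree $d$. With affine latencies, for example, the best local ratio compatible with the global ratio $4/3$ of selfish routing is about $1.186$. For polynomials of degree $d$ with nonnegative coefficients, every policy that improves the local ratio of selfish routing by a fixed factor $\gamma>1$ has a global ratio exponential in $d$, and the best possible base is $(1+\gamma)^2/(4\gamma)$. For continuously differentiable convex latencies, suppose each domain must do as well as its optimum for $1+\epsilon$ times its traffic. The best global guarantee of the same form then requires a traffic factor between $1+1/(4\epsilon)$ and $2+1/(4\epsilon)$. The upper bounds come from shortest path routing with a random weight on congestion.**

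***Index Terms*— Traffic engineering, selfish routing, partially optimal routing, price of anarchy.**

## I. Introduction

Two kinds of decisions determine the route of a packet in a large network. End users, through overlays or source routing, select a sequence of border routers according to the delays they observe. Providers then decide how traffic travels between their border routers. A provider who reduces the total delay in its domain also changes the delays that users observe, and therefore the traffic offered to every other domain. The resulting conflict is well documented [2]–[5].

Acemoglu, Johari, and Ozdaglar [1] introduced *partially optimal routing* (POR) to determine whether traffic engineering of this kind helps the network as a whole. Their answer is reassuring for domains with one entry and one exit. With polynomial latencies, each such domain can be routed optimally while the network keeps the worst-case guarantee of selfish routing [6], [7]. They also showed that this conclusion can fail for domains with more border routers. They left open the size of the loss in such networks, and whether simple regulation can prevent it.

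This paper treats the design problem behind these questions. We allow *any* policy that chooses the routing in a domain from that domain's links and traffic matrix, and we ask which local and global guarantees can hold together. We obtain three answers.

First, we determine the exact trade-off for latencies $ax^d+b$ with $a,b\ge0$ (Theorem 1). These are the affine functions when $d=1$, and the Bureau of Public Roads (BPR) functions when $d=4$. Some local improvement is free. With affine latencies, the local ratio can fall from $4/3$ to about $1.186$, and no further, while the global ratio stays at $4/3$. A global ratio of $2$ permits a local ratio of about $1.0075$. The global guarantee follows from a condition that can be checked within each domain, whatever the providers' objectives.

Second, for polynomials of high degree with nonnegative coefficients, any substantial local improvement is very costly (Theorem 2). Selfish routing has local and global ratio $\alpha_d\sim d/\ln d$. For fixed $\gamma>1$, the best global ratio compatible with local ratio $\alpha_d/\gamma$ is
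$$\left(\frac{(1+\gamma)^2}{4\gamma}+o(1)\right)^{d}.$$
Thus, among policies with a subexponential global ratio, doing no traffic engineering is asymptotically optimal even from the local point of view.

Third, for continuously differentiable convex latencies, we determine the corresponding trade-off for the bicriteria bound of Roughgarden and Tardos [6], up to an additive constant of one (Theorem 3).

The lower bounds concern the worst equilibrium when all providers follow the same policy. They hold in acyclic networks with one source-destination pair, whose domains have three nodes, two entries, and one exit. The upper bounds hold for all networks and all equilibria, and we prove that equilibria exist. They come from one family of policies, in which each packet draws a weight from a truncated Pareto distribution and follows a shortest path with the congestion delay multiplied by that weight.

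Several lines of earlier work are related. The tension between total delay and individual delay within one centrally routed network is studied in [8]–[10], and in [11] for the average delay of a source-destination pair. Tight bounds for approximate equilibria are given in [12], [13]. Our estimates of the global ratio adapt the variational arguments of [12], [14], and our replicated network resembles the cyclic examples of [12], [13]. Weighted and truncated marginal costs appear in work on altruism and bounded tolls [10], [15], [16]. Our distribution of weights is a shift of the equal-revenue distribution of auction theory (see, e.g., [17]). Trade-offs for local *taxation* rules are proved in [18], [19]. To our knowledge, neither lower bounds for all intradomain policies nor optimal policies were previously known.

Section II describes the model. Section III shows how the behavior of a policy in one small domain limits its global performance. Section IV introduces the randomized policies. Sections V–VII prove the three theorems, and Section VIII concludes.

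## II. Preliminaries: Routing Policies

We consider a finite directed network with finitely many source-destination pairs, each with a fixed demand. Link $j$ has a nonnegative, nondecreasing latency function $l_j$ on $[0,\infty)$. For an integer $d\ge1$, we use three nested classes:

- $\mathcal L_d^{bpr}$, the functions $ax^d+b$ with $a,b\ge0$;
- $\mathcal L_d^{poly}$, the polynomials of degree at most $d$ with nonnegative coefficients;
- $\mathcal L^{conv}$, the convex, continuously differentiable latency functions.

### A. Socially Optimal and Selfish Routing

The cost of a flow $\mathbf x$ is $C(\mathbf x)=\sum_j x_jl_j(x_j)$. A *social optimum* routes the demands at minimum cost. A *Wardrop equilibrium* routes them on paths of minimum latency. Define
$$\beta=d(d+1)^{-1-1/d},\qquad \alpha_d=\frac1{1-\beta}.$$

**Proposition 1 ([6], [7])** With latencies in $\mathcal L_d^{poly}$, a Wardrop equilibrium costs at most $\alpha_d$ times the social optimum. Equality holds for unit demand on two parallel links with latencies $x^d$ and $1$. With latencies in $\mathcal L^{conv}$, a Wardrop equilibrium costs at most the social optimum for twice the demands.

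### B. Intradomain Policies

A *subnetwork* $D$ is a directed graph with latency functions and designated entry and exit nodes. A *pair* $k$ consists of an entry and a distinct exit that are joined by a path in $D$. Let $\mathcal P_k$ be the set of simple paths joining them. A *traffic matrix* $\mathbf X$ assigns a flow $X_k\ge0$ to each pair.

A *routing* $\phi$ specifies a probability distribution $\phi_k$ on $\mathcal P_k$ for each pair, including pairs with no traffic. Together with $\mathbf X$, it determines link flows $x_j$, effective latencies $p_k$, and a cost $C_D$:
$$p_k=\mathbb E_{P\sim\phi_k}\sum_{j\in P}l_j(x_j),\qquad C_D=\sum_{j\in D}x_jl_j(x_j)=\sum_kX_kp_k.$$
Let $L_D(\mathbf X)$ be the minimum of $C_D$ over all routings. It is continuous in $\mathbf X$.

**Definition 1** A *policy* $\Phi$ for a latency class assigns a nonempty set $\Phi(D,\mathbf X)$ of allowed routings to every subnetwork $D$ with latencies in the class and every traffic matrix $\mathbf X$. Its *local ratio* $\rho(\Phi)$ is the least $\rho$ such that $C_D\le\rho L_D(\mathbf X)$ for all allowed routings.

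We assume no continuity or other regularity of $\Phi$.

### C. Partially Optimal Routing

An *instance* is a network with demands and a collection of link-disjoint subnetworks. A node of $D$ is an entry if it is a source or the head of a link outside $D$. It is an exit if it is a destination or the tail of a link outside $D$. Links in no subnetwork are called *external*.

The *overlay network* replaces the links of each subnetwork by one virtual link for each of its pairs. A flow in the overlay network determines a traffic matrix $\mathbf X^D$ for each $D$.

**Definition 2** A *POR equilibrium* under $\Phi$ consists of an overlay flow that routes the demands and a routing in $\Phi(D,\mathbf X^D)$ for each $D$. The overlay flow must use only shortest paths, where virtual links have length $p_k$ and external links have length $l_j(x_j)$.

The *global ratio* $\Gamma(\Phi)$ is the least $\Gamma$ such that every POR equilibrium of every instance with latencies in the class costs at most $\Gamma$ times the social optimum. The policy is *admissible* if every such instance has a POR equilibrium.

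Our ratios are reciprocals of the efficiency measure in [1], and they may be infinite. The *selfish policy* allows the routings in which every $\phi_k$ is supported on paths of minimum latency. It reproduces Wardrop equilibrium, so both of its ratios equal $\alpha_d$ on $\mathcal L_d^{bpr}$ and on $\mathcal L_d^{poly}$.

In our model, users choose their exit. In [1, Example 2] the provider chooses it, and under that convention no policy has a finite global ratio. Indeed, let all traffic cross a subnetwork with zero latencies, one entry, and two exits. The policy uses some exit, and we may put a positive latency behind that exit and zero latency behind the other. Our lower bounds use subnetworks with one exit, for which the two conventions agree.

The following lemma underlies all of our global upper bounds.

**Lemma 1** Let $\mathbf x$ be the link flows of a POR equilibrium. Let $q_j$ be link weights with $q_j\ge l_j(x_j)$ on external links, and with $p_k\le\sum_{j\in P}q_j$ for every pair $k$ and every $P\in\mathcal P_k$. If $\mathbf y$ routes $\sigma$ times the demands, then
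$$\sigma C(\mathbf x)\le\sum_jy_jq_j.$$

*Proof:* A simple source-destination path splits into external links and maximal segments within subnetworks, and each segment belongs to some $\mathcal P_k$. Its $q$-length is therefore at least the overlay distance between its endpoints. The sum of these distances, weighted by the demands, is $C(\mathbf x)$. ■

## III. Intradomain Routing and Global Performance

We begin with a subnetwork in which a small local saving greatly changes a latency that users observe.

**Example 1** The subnetwork $H(B)$, where $B>0$, has entries $\mathsf a,\mathsf b$ and exit $\mathsf v$. Link $(\mathsf a,\mathsf v)$ has latency $x^d$, link $(\mathsf b,\mathsf a)$ has latency $0$, and link $(\mathsf b,\mathsf v)$ has latency $B$. Suppose that $c>0$ units enter at $\mathsf a$ and $\delta>0$ units enter at $\mathsf b$.

A routing is determined by the flow $x\in[c,c+\delta]$ on $(\mathsf a,\mathsf v)$. The effective latency from $\mathsf a$ is $x^d$. The effective latency $p(x)$ from $\mathsf b$ and the cost $C_H(x)$ satisfy
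$$\delta p(x)=(x-c)x^d+(c+\delta-x)B,\qquad C_H(x)=cx^d+\delta p(x)=x^{d+1}+(c+\delta-x)B.\tag{1}$$

Take $d=1$, $B=2$, $c=1$, and $\delta=1/4$. Selfish routing gives $C_H=25/16$ and $p=5/4$. Optimal routing gives $C_H=3/2$ and $p=2$. The provider saves 4%, and entry $\mathsf b$ now appears 60% slower.

The next proposition shows that such a distortion can always be turned into a global loss. For $M>0$, define
$$g(M)=\begin{cases}1/(1-\beta M),&\text{if }M^d\le d+1;\\ M^d,&\text{if }M^d\ge d+1.\end{cases}\tag{2}$$
This function is continuous and strictly increasing, and $g(1)=\alpha_d$.

**Proposition 2** Suppose that $\Phi$ allows a routing of $H(B)$, for some $c,\delta>0$, with cost $C_H$ and effective latency $p$ from $\mathsf b$.

(a) Let $\sigma\ge1$, $0\le y\le\sigma C_H/p$, and $\theta>(y^{d+1}+\sigma C_H-yp)/C_H$. There is an acyclic instance with one source-destination pair and latencies in $\mathcal L_d^{bpr}$ that has a POR equilibrium $\mathbf x$ and a flow $\mathbf y$ routing $\sigma$ times the demand, with $C(\mathbf y)<\theta C(\mathbf x)$.

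(b) With $M=p^{1+1/d}/C_H$, we have $\Gamma(\Phi)\ge g(M)\ge M^d$.

*Proof:* (a) By continuity, we may assume $y<\sigma C_H/p$. Let $p'$ be the effective latency from $\mathsf a$. For small $h>0$, set
$$n=\lfloor p'/h\rfloor+1,\qquad m=\lfloor p/h\rfloor+1,\qquad N_0=\max\{m,n\}.$$
The demand will be $Q=nc+m\delta$. As $h\to0$, we have $mh\to p$ and $Qh\to C_H$. Hence $my\le\sigma Q$ for small $h$.

Take $N>N_0$ copies of $H(B)$, with nodes $\mathsf a_i,\mathsf b_i,\mathsf v_i$. Add a source $o$ and a destination $o'$. Assign potentials
$$\chi(o)=0,\qquad \chi(o')=(N+N_0)h,\qquad \chi(\mathsf v_i)=(i+N_0)h,$$
$$\chi(\mathsf a_i)=\chi(\mathsf v_i)-p',\qquad \chi(\mathsf b_i)=\chi(\mathsf v_i)-p.$$
Add the following external links:

- a link into $\mathsf a_i$, from $\mathsf v_{i-n}$ if $i>n$ and from $o$ otherwise;
- a link into $\mathsf b_i$, from $\mathsf v_{i-m}$ if $i>m$ and from $o$ otherwise;
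- a link $(\mathsf v_i,o')$ for each $i>N-N_0$, and a direct link $(o,o')$.

Give each external link a constant latency equal to the increase of $\chi$ along it. These latencies are nonnegative. Those between two copies are at most $h$, and the others, apart from the direct link, are at most $2N_0h$.

There are $n$ overlay paths of the form $o,\mathsf a_i,\mathsf v_i,\mathsf a_{i+n},\mathsf v_{i+n},\dots,o'$, with $1\le i\le n$, that together visit every copy exactly once. There are $m$ similar paths through the entries $\mathsf b_i$. Send $c$ units on each path of the first kind and $\delta$ units on each path of the second kind.

Every copy now has traffic $(c,\delta)$, so it may use the given routing. All overlay paths from $o$ to $o'$ then have length $\chi(o')$. We obtain a POR equilibrium of cost $Q(N+N_0)h$.

To construct $\mathbf y$, send $y$ units on each path of the second kind, crossing copy $i$ along $\mathsf b_i,\mathsf a_i,\mathsf v_i$. Send the remaining $\sigma Q-my$ units on the direct link. Then
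$$C(\mathbf y)\le N(y^{d+1}+yh)+4myN_0h+(\sigma Q-my)(N+N_0)h.$$
Divide by the equilibrium cost, and let $N\to\infty$ and then $h\to0$. The bound tends to $(y^{d+1}+\sigma C_H-yp)/C_H$.

(b) Take $\sigma=1$ and minimize $y^{d+1}+C_H-yp$ over $0\le y\le C_H/p$. The right endpoint gives $C_H/M^d$. The unconstrained minimizer $(p/(d+1))^{1/d}$ is feasible exactly when $M^d\le d+1$, and it gives $C_H(1-\beta M)$. The minimum is therefore $C_H/g(M)\le C_H/M^d$. ■

In the numerical case of Example 1, a policy that takes the 4% saving has global ratio at least $8/3$.

## IV. Randomized Traffic Engineering

Proposition 2 shows that a provider must control the effective latency of each pair. Since effective latency is an average, the provider may still send much of a pair's traffic on a short detour, or a little of it on a long one. We now construct policies that use this freedom.

A *split* writes each latency function as $l_j=s_j+f_j$, where the *steep part* $s_j$ and the *flat part* $f_j$ are continuous and nonnegative. When no argument is shown, they are evaluated at the current flow $x_j$. In a subnetwork $D$, let
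$$C^s=\sum_{j\in D}x_js_j,\qquad C^f=\sum_{j\in D}x_jf_j,$$
so that $C_D=C^s+C^f$.

For $1\le\kappa\le\pi$ and $U$ uniform on $(0,1]$, define the random weight
$$\tau=\min\Big\{\pi,\;1+\frac{\kappa-1}{U}\Big\}.$$

**Definition 3** A routing $\phi$ is a *$(\kappa,\pi)$-routing* if, for each pair $k$, the weight $\tau$ can be coupled with a path $P\sim\phi_k$ so that $P$ is almost surely a shortest path in $\mathcal P_k$ for the link weights $\tau s_j+f_j$.

For $\kappa>1$ and $\pi\ge1$, define
$$w(\kappa,\pi)=\frac{\big(\max\{\sqrt\pi-\sqrt\kappa,\,0\}\big)^2}{\kappa-1}.$$
The next proposition says that the latencies users observe are governed by the smallest weight $\kappa$. The efficiency of the routing is governed by the largest weight $\pi$, up to the error $w$.

**Proposition 3** Let $1<\kappa\le\pi$, and consider a $(\kappa,\pi)$-routing for $(D,\mathbf X)$. For every pair $k$,
$$p_k\le\min_{P\in\mathcal P_k}\sum_{j\in P}(\kappa s_j+f_j).\tag{3}$$
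Moreover, if $\lambda>0$ and $\mathbf y$ routes $\lambda\mathbf X$ in $D$, then
$$\sum_{j\in D}y_j(\pi s_j+f_j)\ge\lambda\big(\pi C^s+C^f-w(\kappa,\pi)\,C^f\big).\tag{4}$$

*Proof:* Fix $k$. Let $S_P=\sum_{j\in P}s_j$, $F_P=\sum_{j\in P}f_j$, and
$$V(z)=\min_{P\in\mathcal P_k}(zS_P+F_P).$$
The function $V$ is concave and piecewise affine. The weight $\tau$ has density $(\kappa-1)/(z-1)^2$ on $(\kappa,\pi)$ and an atom of mass $(\kappa-1)/(\pi-1)$ at $\pi$. On the event $\tau<\pi$, we have $S_P=V'(\tau)$ almost surely.

The latency of the chosen path is $V(\tau)-(\tau-1)S_P$. Hence
$$p_k\le\int_\kappa^\pi\frac{\kappa-1}{(z-1)^2}\big(V(z)-(z-1)V'(z)\big)\,dz+\frac{\kappa-1}{\pi-1}V(\pi).$$
The integrand is the derivative of $-(\kappa-1)V(z)/(z-1)$. The right side therefore equals $V(\kappa)$, which proves (3).

Let $B_i$ be the breakpoints of $V$ in $(\kappa,\pi)$, and let $\mu_i>0$ be the drop in slope at $B_i$. At $B_i$, the intercept of $V$ rises by $\mu_iB_i$. Thus, almost surely,
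$$\pi S_P+F_P-V(\pi)=\sum_{i:B_i>\tau}\mu_i(\pi-B_i),\qquad F_P\ge\sum_{i:B_i<\tau}\mu_iB_i.$$
Both relations also hold when $\tau=\pi$, because $S_P$ is then at most the left derivative of $V$ at $\pi$.

For $\kappa<B<\pi$, we have $\Pr(\tau>B)=(\kappa-1)/(B-1)$, and a direct calculation gives
$$w(\kappa,\pi)\,B\Pr(\tau>B)-(\pi-B)\Pr(\tau<B)=\frac{(B-\sqrt{\kappa\pi})^2}{B-1}\ge0.$$
Taking expectations, we obtain
$$V(\pi)\ge\mathbb E[\pi S_P+F_P]-w(\kappa,\pi)\,\mathbb E[F_P].$$
Every path of pair $k$ has length at least $V(\pi)$ for the weights $\pi s_j+f_j$. Multiplying by $\lambda X_k$ and summing over $k$ gives (4). ■

Our policies choose $\kappa$ and $\pi$ according to the share of the subnetwork's cost that comes from the steep parts.

**Definition 4** Fix a split of each latency function, a number $t_0\in(0,1]$, and continuous functions $1\le\kappa_t\le\pi_t$ of $t\in[t_0,1]$. The associated *balanced policy* allows a routing if, for some $t\in[t_0,1]$, it is a $(\kappa_t,\pi_t)$-routing and
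$$tC_D=\max\{t_0C_D,\;C^s\}.\tag{5}$$

Condition (5) implies $C^s\le tC_D$, with equality unless $t=t_0$. If $\kappa_t$ and $\pi_t$ are constant, the policy allows all $(\kappa,\pi)$-routings. The case $\kappa=\pi=1$ is the selfish policy.

**Proposition 4** A balanced policy allows at least one routing for every $(D,\mathbf X)$, and it is admissible.

*Proof:* Fix values of $s_j$, $f_j$, $\kappa$, and $\pi$. Let $\Lambda_k$ be the set of distributions on $\mathcal P_k$ that admit a coupling as in Definition 3. This set is nonempty, since we may select the first shortest path in a fixed order. It is convex, since couplings can be mixed.

It also has a closed graph in these data. Along a convergent sequence of data, the couplings lie on a common compact space, so a subsequence converges weakly. The law of $\tau$ is weakly continuous in $(\kappa,\pi)$. The shortest path condition is $\mathbb E[\tau S_P+F_P-V(\tau)]=0$, and it passes to the limit because the integrands are continuous and converge uniformly.

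Now fix an instance. A state consists of an overlay path flow that routes the demands, a routing of each subnetwork, and a number $t_D\in[t_0,1]$ for each subnetwork. The states form a compact convex set. Link flows, costs, and effective latencies are continuous functions of the state.

Map each state to the product of the following sets, evaluated at that state:

- the overlay flows that route the demands on shortest paths;
- the sets $\Lambda_k$, with parameters $(\kappa_{t_D},\pi_{t_D})$;
- for each $D$, the set of solutions $t\in[t_0,1]$ of (5).

This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which is a POR equilibrium. The same argument with $\mathbf X$ held fixed proves the first claim. ■

## V. The Efficiency Frontier

In this section all latencies belong to $\mathcal L_d^{bpr}$. For $1\le\pi\le d+1$, define
$$\psi(\pi)=\max_{z\ge0}\{1-z^{d+1}-\pi(1-z)\}=1-\pi+\beta\pi^{1+1/d}.\tag{6}$$
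The maximizer is $z=(\pi/(d+1))^{1/d}$, and $\psi'(\pi)=z-1$. Thus $\psi$ is strictly convex and decreases from $\psi(1)=\beta$ to $\psi(d+1)=0$.

Let $\bar M=(d+1)^{1+1/d}$. For $1\le M\le\bar M$ and $0<t<1$, set $\kappa_t=(M/t)^{d/(d+1)}$ and
$$e_M(t)=\min_{1\le\pi\le d+1}\big\{t\psi(\pi)+(1-t)\,w(\kappa_t,\pi)\big\},\qquad r(M)=\frac1{1-\sup_{0<t<1}e_M(t)}.\tag{7}$$
Taking $\pi=1$ shows that $e_M(t)\le\beta<1$. Since $w$ is nonincreasing in $\kappa$, the function $r$ is nonincreasing. Also $r(\bar M)=1$.

No policy has a global ratio below $g(1)=\alpha_d$, because an instance may consist only of external links. The following theorem therefore describes the entire trade-off.

**Theorem 1** Let $d\ge1$ and $1\le M\le\bar M$, and consider policies for $\mathcal L_d^{bpr}$.

(a) Every policy with $\Gamma(\Phi)\le g(M)$ has $\rho(\Phi)\ge r(M)$.

(b) There is an admissible policy with $\Gamma(\Phi)\le g(M)$ and $\rho(\Phi)=r(M)$.

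*Proof:* The objective in (7) is strictly convex and differentiable in $\pi$. Let $\pi_t$ be its unique minimizer, and let $t_0=M/\bar M$.

If $t\le t_0$, then $\kappa_t\ge d+1$, so $\pi_t=d+1$ and $e_M(t)=0$. If $t_0<t<1$, the derivative of the objective is negative on $[1,\kappa_t]$ and positive at $d+1$. In this case $\kappa_t<\pi_t<d+1$, and $\pi_t$ is characterized by
$$1-\Big(\frac{\pi_t}{d+1}\Big)^{1/d}=\frac{1-t}{t}\cdot\frac{1-\sqrt{\kappa_t/\pi_t}}{\kappa_t-1}.\tag{8}$$

We prove part (a) by constructing an extremal subnetwork for each $t$.

**Lemma 2** Let $t_0<t<1$. There exist $B,c,\delta>0$ such that every routing $x$ of $H(B)$ with $p(x)^{1+1/d}\le MC_H(x)$ satisfies $C_H(x)\ge C_H(c)/(1-e_M(t))$.

*Proof of Lemma:* Write $\kappa=\kappa_t$ and $\pi=\pi_t$, and set
$$\eta=\frac{1-t}{t},\qquad c=\Big(\frac{\pi}{d+1}\Big)^{1/d},\qquad u=1-c,\qquad B=\sqrt{\kappa\pi},\qquad \delta=u+\frac\eta B.$$
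Then $1<B<d+1$. Equation (8) reads $(\kappa-1)u=\eta(1-\kappa/B)$, which gives
$$\kappa\delta=u+\eta,\qquad u(\pi-B)=\eta\,w(\kappa,\pi).\tag{9}$$

Consider the routing $x=1$. By (1) and (9), $C_H(1)=1+\eta=1/t$ and $p(1)=\kappa$. Hence
$$\kappa^{1+1/d}=MC_H(1).\tag{10}$$
Furthermore,
$$C_H(1)-C_H(c)=1-c^{d+1}-uB=\psi(\pi)+u(\pi-B)=e_M(t)\,C_H(1).$$
It therefore suffices to show that $C_H(x)<C_H(1)$ implies $p(x)^{1+1/d}>MC_H(x)$.

We first bound $B$. Since $M\ge1$, Bernoulli's inequality gives
$$\frac1\kappa\le t^{d/(d+1)}\le1-\frac d{d+1}\cdot\frac\eta{1+\eta}.$$
By (9), $1-1/\kappa=\eta(1-1/B)/(u+\eta)$. Consequently,
$$1-\frac1B\ge\frac d{d+1}\cdot\frac{u+\eta}{1+\eta}\ge\frac{du}{d+1}.$$
This says that $B\ge(d+1)/(1+dc)$, or equivalently,
$$\frac{dc}{d+1-B}\ge\frac{1+dc}{d+1}=1-\frac{du}{d+1}.\tag{11}$$

Now suppose that $\Delta=C_H(1)-C_H(x)>0$. The function $C_H$ is convex and $C_H'(1)=d+1-B>0$, so $x<1$. Using $1-x\ge(1-x^d)/d$, we obtain
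$$\Delta=x(1-x^d)-(B-1)(1-x)<(1-x^d)\,\frac{d+1-B}{d}.$$
Together with (1) and (11), this yields
$$\delta\big(\kappa-p(x)\big)=\Delta-c(1-x^d)<\frac{du}{d+1}\,\Delta.$$
Divide by $\kappa\delta=u+\eta$, which is at least $uC_H(1)$. We get
$$1-\frac{p(x)}\kappa<\frac d{d+1}\cdot\frac\Delta{C_H(1)}.$$
A second use of Bernoulli's inequality gives
$$\Big(\frac{p(x)}\kappa\Big)^{1+1/d}\ge1-\frac{d+1}d\Big(1-\frac{p(x)}\kappa\Big)>\frac{C_H(x)}{C_H(1)}.$$
By (10), this is the required inequality. ■

Suppose that $\Gamma(\Phi)\le g(M)$. Since $g$ is strictly increasing, Proposition 2(b) implies that every routing allowed in the subnetwork of Lemma 2 has $p(x)^{1+1/d}\le MC_H(x)$. The optimal cost there is at most $C_H(c)$. Hence $\rho(\Phi)\ge1/(1-e_M(t))$ for $t_0<t<1$. The same bound is trivial for $t\le t_0$, and part (a) follows.

For part (b), split $l_j(x)=a_jx^d+b_j$ as $s_j(x)=a_jx^d$ and $f_j=b_j$. The next lemma gives a local condition that secures the global guarantee.

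**Lemma 3** Consider a POR equilibrium $\mathbf x$ under any policy. Suppose that each subnetwork has a number $\kappa\ge1$ for which (3) holds for all its pairs and
$$\kappa^{1+1/d}\,C^s\le MC_D.\tag{12}$$
Then $C(\mathbf x)$ is at most $g(M)$ times the cost of a social optimum.

*Proof of Lemma:* Let $\mathbf y$ be a social optimum. Apply Lemma 1 with $q_j=\kappa s_j+f_j$, where $\kappa$ belongs to the subnetwork containing $j$, and $\kappa=1$ on external links. For every $\lambda\ge1$, maximizing $\kappa x_j^dy-\lambda y^{d+1}$ over $y$ shows that
$$y_jq_j\le\lambda y_jl_j(y_j)+\beta\lambda^{-1/d}\kappa^{1+1/d}x_js_j.$$
Summing over links and using (12), and $M\ge1$ for the external links, we obtain
$$C(\mathbf x)\le\lambda C(\mathbf y)+\beta\lambda^{-1/d}MC(\mathbf x).$$
The choice $\lambda=\max\{1,M^d/(d+1)\}$ gives $C(\mathbf x)\le g(M)C(\mathbf y)$. ■

Assume first that $M>1$. Then $\kappa_1>1$, so (7) also defines $\pi_1=d+1$ and $e_M(1)=0$. Being a unique minimizer, $\pi_t$ is continuous on $[t_0,1]$.

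Let $\Phi_M$ be the balanced policy with parameters $(\kappa_t,\pi_t)$. It is admissible by Proposition 4. Its routings satisfy (3) by Proposition 3. They satisfy (12) because $C^s\le tC_D$ and $\kappa_t^{1+1/d}=M/t$. Thus $\Gamma(\Phi_M)\le g(M)$.

To bound the local ratio, consider an allowed routing with link flows $\mathbf x$ and parameter $t$. Let $\mathbf y$ be optimal for the same $(D,\mathbf X)$. By (6),
$$x_jl_j(x_j)-y_jl_j(y_j)\le\psi(\pi_t)\,x_js_j+(x_j-y_j)(\pi_ts_j+f_j).\tag{13}$$
Summing over $j$ and applying (4) with $\lambda=1$ gives
$$C_D-L_D(\mathbf X)\le\psi(\pi_t)\,C^s+w(\kappa_t,\pi_t)\,C^f.\tag{14}$$
If $t=t_0$, then $\kappa_t=\pi_t=d+1$, and the right side is zero. Otherwise $C^s=tC_D$, and the right side equals $e_M(t)C_D$. Hence $\rho(\Phi_M)\le r(M)$.

Finally, let $M=1$. Let $\Phi_1$ allow the routings that satisfy $C_D\le r(1)L_D(\mathbf X)$ and, for some $\kappa\in[1,d+1]$, both (3) and (12) with $M=1$.

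Fix $(D,\mathbf X)$, and take routings allowed by $\Phi_{M'}$ as $M'\downarrow1$. Along a subsequence, the routings and their parameters $\kappa$ converge. Since $r(M')\le r(1)$, the limit is allowed by $\Phi_1$. In the same way, POR equilibria under $\Phi_{M'}$ in a fixed instance have a limit point. By continuity of the latencies and of $L_D$, that point is a POR equilibrium under $\Phi_1$.

Thus $\Phi_1$ is an admissible policy with $\rho(\Phi_1)\le r(1)$, and Lemma 3 gives $\Gamma(\Phi_1)\le g(1)$. In all cases, part (a) shows that the local ratio equals $r(M)$. ■

Lemma 3 can serve as a regulation scheme of the kind sought in [1]. Conditions (3) and (12) involve only one subnetwork's current flows and latencies. The global guarantee holds whenever all providers meet them, however they choose their routings.

At $M=1$, the theorem gives the local improvement that is available at no cost in the global guarantee.

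**Corollary 1** Among policies for $\mathcal L_d^{bpr}$ with global ratio $\alpha_d$, the least local ratio is $1/(1-e^*)$, where
$$e^*=\min_{1\le\pi\le d+1}\Big\{\psi(\pi)+\frac{d+1}d(\sqrt\pi-1)^2\Big\}<\beta.$$

*Proof:* For $M=1$, we have $t=\kappa_t^{-1-1/d}$. By convexity, $(1-t)/(\kappa_t-1)\le(d+1)/d$, with equality in the limit $t\to1$. The objective in (7) is therefore at most the displayed objective, and it converges to it uniformly as $t\to1$. The displayed objective equals $\beta$ at $\pi=1$ and has a negative derivative there. ■

The following values are numerical evaluations of these formulas.

| Latencies | Global ratio | Least local ratio | Local ratio of selfish routing |
|---|---|---|---|
| affine | $4/3$ | $1.186$ | $1.333$ |
| affine | $3/2$ | $1.039$ | $1.333$ |
| affine | $2$ | $1.0075$ | $1.333$ |
| $ax^4+b$ | $\alpha_4\approx2.151$ | $1.819$ | $2.151$ |

## VI. Polynomial Latency Functions

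We next study how the trade-off grows with the degree. Let $\Gamma_d^*(\rho)$ be the infimum of $\Gamma(\Phi)$ over policies for $\mathcal L_d^{poly}$ with $\rho(\Phi)\le\rho$. The following theorem holds whether or not the infimum is restricted to admissible policies.

**Theorem 2**

(a) Let $1\le\rho\le\alpha_d$, and let $\pi\in[1,d+1]$ solve $\psi(\pi)=1-1/\rho$. Then
$$(\pi/4)^{d+1}\le\Gamma_d^*(\rho)\le(d+1)\,\pi^{d+1}.$$
In particular, with absolute implied constants,
$$\Gamma_d^*(\rho)^{1/(d+1)}=\Theta\Big(\frac d{\rho\ln(2\rho)}\Big).$$

(b) For every fixed $\gamma>1$,
$$\lim_{d\to\infty}\Gamma_d^*(\alpha_d/\gamma)^{1/d}=\frac{(1+\gamma)^2}{4\gamma}.$$

*Proof:* For $\pi>1$, we use the split
$$s_j(x)=\min\Big\{l_j(x),\;\frac{x\,l_j'(x)}{\pi-1}\Big\},\qquad f_j=l_j-s_j.\tag{15}$$
The weight $\pi s_j+f_j$ is then the marginal cost $l_j+x_jl_j'$, truncated at $\pi l_j$. Both upper bounds follow from the next lemma.

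**Lemma 4** Let $1<\kappa\le\pi\le d+1$, and suppose that $w(\kappa,\pi)\le\psi(\pi)$. The policy for $\mathcal L_d^{poly}$ that allows all $(\kappa,\pi)$-routings for the split (15) is admissible and satisfies
$$\rho(\Phi)\le\frac1{1-\psi(\pi)},\qquad\Gamma(\Phi)\le(d+1)\,\kappa^{d+1}.$$

*Proof of Lemma:* Admissibility follows from Proposition 4. We claim that (13) still holds, with $\pi_t=\pi$.

If $\pi s_j+f_j$ equals the marginal cost, (13) follows from the convexity of $xl_j(x)$ and from $\psi\ge0$. The same is true if $y_j\ge x_j$, because $\pi s_j+f_j$ never exceeds the marginal cost. In the remaining case, $f_j=0$ and $y_j=zx_j$ with $z<1$. Then $y_jl_j(y_j)\ge z^{d+1}x_jl_j(x_j)$, and (13) follows from (6).

Hence (14) holds. Its right side is at most $\psi(\pi)C_D$, which gives the local bound.

For the global bound, let $\mathbf y$ be a social optimum. By (3) and Lemma 1, $C(\mathbf x)\le\kappa\sum_jy_jl_j(x_j)$. For $0\le i\le d$, Young's inequality gives
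$$\kappa yx^i\le\frac{(\kappa y)^{i+1}}{i+1}+\frac i{i+1}x^{i+1}\le\kappa^{d+1}y^{i+1}+\frac d{d+1}x^{i+1}.$$
Summing over monomials and links yields $C(\mathbf x)\le\kappa^{d+1}C(\mathbf y)+\frac d{d+1}C(\mathbf x)$. ■

The upper bound in (a) follows by taking $\kappa=\pi$. When $\pi=1$, use the selfish policy and $\alpha_d\le d+1$.

For the lower bound, first let $\rho>1$. Consider $H(B)$ with
$$c=\Big(\frac\pi{d+1}\Big)^{1/d},\qquad\delta=2(1-c),\qquad B=\frac\pi2.$$
Then $C_H(c)=c^{d+1}+\pi(1-c)=1/\rho$. A policy with local ratio at most $\rho$ must therefore have $C_H(x)\le1$, and so $x\le1$. At least half of the traffic from $\mathsf b$ then uses the link of latency $B$, so $p\ge\pi/4$. Proposition 2(b) gives $\Gamma(\Phi)\ge(\pi/4)^{d+1}$. The case $\rho=1$ follows by letting $\rho\downarrow1$.

To estimate $\pi$, put $\xi=\pi/(d+1)=c^d$. We have $c\ge(d+1)^{-1/d}\ge1/2$, and
$$1-\psi(\pi)=\xi\big(1+d(1-c)\big),\qquad c\ln\frac1\xi\le d(1-c)\le\ln\frac1\xi.\tag{16}$$
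Thus $1/\rho=\Theta\big(\xi(1+\ln(1/\xi))\big)$, which gives $\xi=\Theta\big(1/(\rho\ln(2\rho))\big)$. This completes (a).

For (b), note that (16) gives $1-\psi(\pi)\sim\pi(\ln d)/d$ for each fixed $\pi\ge1$. Consequently,
$$\psi(\pi)\to1,\qquad\alpha_d\big(1-\psi(\pi)\big)\to\pi\qquad(d\to\infty).\tag{17}$$
For $\pi>1$, let $\kappa^*(\pi)=(1+\pi)^2/(4\pi)$. Then $1<\kappa^*(\pi)<\pi$ and $w(\kappa^*(\pi),\pi)=1$.

Fix $\pi>\gamma$ and $\kappa\in(\kappa^*(\pi),\pi)$, so that $w(\kappa,\pi)<1$. By (17), Lemma 4 applies for large $d$ and gives local ratio at most $\alpha_d/\gamma$. The limit superior in (b) is therefore at most $\kappa$. Letting $\kappa\downarrow\kappa^*(\pi)$ and then $\pi\downarrow\gamma$ bounds it by $\kappa^*(\gamma)$.

Conversely, fix $\pi\in(1,\gamma)$, and let $\kappa=\kappa^*(\pi)$. For large $d$, define $t$ and $M$ by
$$\frac{1-t}t=\frac{\pi-1}2\Big(1-\Big(\frac\pi{d+1}\Big)^{1/d}\Big),\qquad M=t\,\kappa^{1+1/d}.$$
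Then $t\to1$ and $M\to\kappa>1$, so $1\le M\le\bar M$ for large $d$. We have $\kappa_t=\kappa$, and (8) holds with $\pi_t=\pi$.

Since $w(\kappa,\pi)=1$, it follows that $1-e_M(t)=t(1-\psi(\pi))$. By (17), $r(M)>\alpha_d/\gamma$ for large $d$. Apply Theorem 1(a) to the restriction of a policy to $\mathcal L_d^{bpr}$. It shows that a local ratio of at most $\alpha_d/\gamma$ forces $\Gamma(\Phi)>g(M)\ge M^d$. The limit inferior in (b) is therefore at least $\kappa^*(\pi)$. Letting $\pi\uparrow\gamma$ completes the proof. ■

In the lower bound instances, the Wardrop equilibrium costs at most $\alpha_d$ times the optimum. Hence every policy with local ratio at most $\alpha_d/\gamma$, for fixed $\gamma>1$, can make a network exponentially worse than it would be with no traffic engineering. This is a strong form of the POR paradox of [1].

## VII. General Convex Latency Functions

No policy has a finite global ratio on $\mathcal L^{conv}$, since $\alpha_d\to\infty$. Following [6], we compare instead with an optimum that must carry more traffic.

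**Definition 5** A policy is *locally $\epsilon$-efficient* if every allowed routing satisfies $C_D\le L_D((1+\epsilon)\mathbf X)$. It has *global traffic factor* $\sigma\ge1$ if every POR equilibrium costs at most the social optimum for $\sigma$ times the demands.

By Proposition 1, the selfish policy has $\epsilon=1$ and $\sigma=2$.

**Theorem 3** Let $\epsilon>0$, and consider policies for $\mathcal L^{conv}$.

(a) If a locally $\epsilon$-efficient policy has global traffic factor $\sigma$, then $\sigma\ge1+1/(4\epsilon)$.

(b) There is an admissible, locally $\epsilon$-efficient policy with global traffic factor $2+1/(4\epsilon)$.

*Proof:* (a) Fix $z\in(0,1)$ and a large $d$. Consider $H(B)$ with
$$c=\frac z{1+\epsilon},\qquad\delta=2(1-c),\qquad B=\frac{1-z^{d+1}}{2(1+\epsilon-z)}.$$
The traffic $(1+\epsilon)(c,\delta)$ can be routed at cost $z^{d+1}+(1+\epsilon)\delta B=1$. An allowed routing of $(c,\delta)$ therefore has $C_H\le1$. As before, this implies $x\le1$ and $p\ge B/2$.

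By Proposition 2(a), a global traffic factor of $\sigma$ requires
$$C_H\le y^{d+1}+\sigma C_H-yp\qquad\text{for all }0\le y\le\sigma C_H/p.$$
If $\sigma C_H/p<z$, the choice $y=\sigma C_H/p$ gives $p\le\sigma z^d$. This contradicts $p\ge B/2$ for large $d$. We may thus take $y=z$, and obtain
$$\sigma-1\ge(\sigma-1)C_H\ge zB/2-z^{d+1}.$$
Letting $d\to\infty$ and then $z\to1$ gives $\sigma-1\ge1/(4\epsilon)$.

(b) Use the balanced policy with the split (15) and
$$t_0=\frac18,\qquad\kappa_t=1+\frac1{4\epsilon t},\qquad\pi_t=\pi=1+\frac2\epsilon.$$
It is admissible by Proposition 4. We first show that an allowed routing, with $\kappa=\kappa_t$, satisfies
$$(\kappa-1)\,C^s\le\frac{C_D}{4\epsilon},\qquad w(\kappa,\pi)\,C^f\le C^s.\tag{18}$$

The first inequality follows from $C^s\le tC_D$. The second is immediate if $t=t_0$, where $w=0$, or if $t=1$, where $C^f=0$. Otherwise $C^s=tC_D$, and
$$w(\kappa,\pi)\le\frac{(\sqrt{\pi-1}-\sqrt{\kappa-1})^2}{\kappa-1}=(\sqrt{8t}-1)^2\le\frac t{1-t}.$$
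The last step is the inequality $\sqrt8\le t^{-1/2}+(1-t)^{-1/2}$, which holds by convexity. This proves (18).

Next, consider one link with flow $x$, and omit its index. We claim that, for all $y\ge0$,
$$y(\pi s+f)\le yl(y)+\pi xs,\tag{19}$$
$$y(\kappa s+f)\le yl(y)+x(\kappa s+f).\tag{20}$$
If $y\ge x$, convexity and (15) give
$$y\big(l(y)-f\big)\ge y\big(s+(y-x)l'(x)\big)\ge(y-x)\big(s+xl'(x)\big)\ge(y-x)\pi s,$$
which implies both claims. If $y<x$, then (20) is immediate, and so is (19) when $f=0$. When $f>0$, we have $xl'(x)=(\pi-1)s$, and hence
$$y\big(f-l(y)\big)\le y\big(l(x)-l(y)\big)\le x(x-y)\,l'(x)\le(x-y)\pi s.$$
This is (19).

Let $\mathbf y$ route $(1+\epsilon)\mathbf X$ in $D$. By (4), (18), and (19),
$$(1+\epsilon)\big(\pi C^s+C^f-C^s\big)\le C(\mathbf y)+\pi C^s.$$
Since $\epsilon\pi=2+\epsilon$, this gives $C(\mathbf y)\ge C^s+(1+\epsilon)C^f\ge C_D$. The policy is therefore locally $\epsilon$-efficient.

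Finally, let $\mathbf x$ be a POR equilibrium, and let $\mathbf y$ route $\sigma=2+1/(4\epsilon)$ times the demands. Set $q_j=\kappa s_j+f_j$ in each subnetwork, using that subnetwork's $\kappa$, and set $q_j=l_j(x_j)$ on external links. Every link satisfies $y_jq_j\le y_jl_j(y_j)+x_jq_j$. This follows from (20) inside subnetworks and from monotonicity on external links. Lemma 1, (3), and (18) now give
$$\sigma C(\mathbf x)\le C(\mathbf y)+\sum_jx_jq_j\le C(\mathbf y)+\Big(1+\frac1{4\epsilon}\Big)C(\mathbf x).$$
Hence $C(\mathbf x)\le C(\mathbf y)$. ■

The lower bounds in Theorems 2(a) and 3(a) use only three facts about $H(B)$. Its cost is the traffic-weighted sum of its effective latencies, this cost is at least $x^{d+1}$, and traffic on the constant link is delayed by at least $B$. These two bounds therefore remain valid if a provider may also add delay deliberately, or use priorities to redistribute the delay on the congested link.

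## VIII. Concluding Remarks

When every domain has one entry and one exit and latencies are polynomial, optimal traffic engineering costs nothing in the worst case [1]. A second entry creates a trade-off that no policy based on a domain's own links and traffic matrix can avoid. With affine latencies the trade-off is mild, and domains can be nearly optimal at a modest global cost. With steep polynomial latencies, a constant-factor gain in the local guarantee has an exponential global price. Randomizing the weight on congestion attains the exact trade-off for latencies $ax^d+b$ and the optimal exponential rate for general polynomials.

Several questions remain open:

1) Does Theorem 1 hold for all of $\mathcal L_d^{poly}$ when $d\ge2$? Its lower bound applies to that class, but our upper bounds there are only those of Theorem 2.
2) What is the exact traffic factor in Theorem 3?
3) Our lower bounds concern the worst equilibrium. What is the trade-off for the best equilibrium, or for equilibria reached by natural dynamics?
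4) How much information must providers exchange to escape the exponential bound?

## References

[1] D. Acemoglu, R. Johari, and A. Ozdaglar, "Partially optimal routing," *IEEE Journal on Selected Areas in Communications*, vol. 25, no. 6, 2007.

[2] L. Qiu, Y. R. Yang, Y. Zhang, and S. Shenker, "On selfish routing in Internet-like environments," in *Proceedings of ACM SIGCOMM*, 2003, pp. 151–162.

[3] Y. Liu, H. Zhang, W. Gong, and D. Towsley, "On the interaction between overlay routing and underlay routing," in *Proceedings of IEEE INFOCOM*, 2005, pp. 2543–2553.

[4] D. DiPalantino and R. Johari, "Traffic engineering vs. content distribution: A game theoretic perspective," in *Proceedings of IEEE INFOCOM*, 2009.

[5] W. Jiang, R. Zhang-Shen, J. Rexford, and M. Chiang, "Cooperative content distribution and traffic engineering in an ISP network," in *Proceedings of ACM SIGMETRICS*, 2009.

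[6] T. Roughgarden and É. Tardos, "How bad is selfish routing?" *Journal of the ACM*, vol. 49, no. 2, pp. 236–259, 2002.

[7] T. Roughgarden, "The price of anarchy is independent of the network topology," *Journal of Computer and System Sciences*, vol. 67, no. 2, pp. 341–364, 2003.

[8] T. Roughgarden, "How unfair is optimal routing?" in *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2002.

[9] O. Jahn, R. H. Möhring, A. S. Schulz, and N. E. Stier-Moses, "System-optimal routing of traffic flows with user constraints in networks with congestion," *Operations Research*, vol. 53, no. 4, pp. 600–616, 2005.

[10] D. Jalota, K. Solovey, M. Tsao, S. Zoepf, and M. Pavone, "Balancing fairness and efficiency in traffic routing via interpolated traffic assignment," arXiv:2104.00098, 2021.

[11] P.-Y. Su, A. Alanqary, B. L. Ferguson, M. Wu, A. M. Bayen, and S. Sastry, "Average unfairness in routing games," arXiv:2601.16187, 2026.

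[12] G. Christodoulou, E. Koutsoupias, and P. G. Spirakis, "On the performance of approximate equilibria in congestion games," *Algorithmica*, vol. 61, no. 1, pp. 116–140, 2011.

[13] Y. Cheng and T. Jiang, "How much can approximate equilibria change the social cost of selfish routing?" arXiv:2611.01234, 2026.

[14] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses, "A geometric approach to the price of anarchy in nonatomic congestion games," *Games and Economic Behavior*, vol. 64, no. 2, pp. 457–469, 2008.

[15] P.-A. Chen and D. Kempe, "Altruism, selfishness, and spite in traffic routing," in *Proceedings of the ACM Conference on Electronic Commerce*, 2008.

[16] V. Bonifaci, M. Salek, and G. Schäfer, "Efficiency of restricted tolls in non-atomic network routing games," in *Proceedings of the Symposium on Algorithmic Game Theory*, 2011.

[17] S. Hart and N. Nisan, "Approximate revenue maximization with multiple items," *Journal of Economic Theory*, vol. 172, pp. 313–347, 2017.

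[18] P. N. Brown and J. R. Marden, "Can taxes improve congestion on all networks?" arXiv:1911.10181, 2019.

[19] R. Chandan, D. Paccagnan, and J. R. Marden, "The unintended consequences of minimizing the price of anarchy in congestion games," arXiv:2107.06331, 2021.
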